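\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\iBPDN}{\mbox{\textit{i}BPDN}}
\newcommand{\bemb}{b_{\rm emb}}
\newcommand{\brip}{b_{\rm RIP}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Note on Sharp Two-Radius Conditions for Compressed Sensing\\ with Partially Known Signal Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the recovery of a signal by $\ell_1$ minimization outside a known set $T$ of $s$ indices, when $k$ significant components remain to be located. Jacques proved that this program is stable if the restricted isometry radii of the sensing matrix satisfy $\delta_{2k}^2+2\delta_{s+2k}<1$. Later work reached $\delta_{s+2k}<1/\sqrt2$.

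We prove stability under the condition
$$\delta_T^2+(\sqrt2-1)^2(1+\delta_{2k})^2<1,$$
where the stable embedding radius $\delta_T\le\delta_{s+2k}$ involves only the supports that contain $T$. This ellipse is the exact boundary of the pairs $(\delta_{2k},\delta_T)$ that guarantee recovery for all $s$ and $k$, and our $\ell_1$ error constant is optimal throughout the region.

We then show that the full Restricted Isometry Property allows more. For instance, $\delta_{2k}+\delta_{s+2k}<1$ is sufficient. When $\delta_{2k}\le a$, the optimal threshold on $\delta_{s+2k}$ is $1-a+\sqrt3\,a^{3/2}+o(a^{3/2})$ as $a\to0$, and we locate it within $1/20$ for every $a<1/\sqrt2$.
\end{abstract}

\section{Introduction}

Compressed Sensing \cite{CRT,Donoho} recovers a sparse or compressible signal from few linear measurements by convex optimization. Its guarantees are commonly expressed through the radii $\delta_q$ of the Restricted Isometry Property (RIP). For $k$-sparse signals, the condition $\delta_{2k}<\sqrt2-1$ of Cand\`es \cite{Candes} was eventually relaxed to $\delta_{2k}<1/\sqrt2$ by Cai and Zhang \cite{CZ}. The examples of Davies and Gribonval \cite{DG} show that this value is optimal.

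In the variant proposed by Vaswani and Lu \cite{VL}, a set $T$ of $s$ indices is believed to lie in the support and is left unpenalized. Jacques \cite{Jacques} extended their analysis to noisy measurements and compressible signals, under the condition
\begin{equation}\label{eq:jacques}
\delta_{2k}^2+2\delta_{s+2k}<1 .
\end{equation}
Having two radii is natural here. When a support evolves slowly in time, $k$ is much smaller than $s$, and $\delta_{2k}$ can be much smaller than $\delta_{s+2k}$. The subsequent theory of weighted $\ell_1$ minimization \cite{FMSY,CL,GCN,GCN2} and of partially sparse recovery \cite{BSV} has improved on \eqref{eq:jacques}. Its sharp statements, however, involve a single radius, and at order $s+2k$ it gives $\delta_{s+2k}<1/\sqrt2$.

We ask in this note for the best condition of the form \eqref{eq:jacques}, that is, a condition on the two radii that is valid for all $s$ and $k$. The answer depends on which supports of size $s+2k$ are controlled. If only those containing $T$ are controlled, as in the stable embeddings of \cite{DBWB}, we find the boundary exactly (Theorems~\ref{thm:ellipse} and~\ref{thm:sharp}). If all of them are, we show that $\delta_{s+2k}$ may approach $1$, and we find the optimal rate together with its first correction (Theorems~\ref{thm:rip} and~\ref{thm:sharp}). Section~\ref{sec:related} compares these results with what the cancel-then-recover strategy gives.

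\section{Framework and Notations}

The signal is $x\in\Rbb^n$. As usual, an orthonormal sparsity basis can be absorbed in the sensing matrix. For $u\in\Rbb^n$ and $S\subset\{1,\dots,n\}$, the vector $u_S$ agrees with $u$ on $S$ and vanishes on the complement $S^c$, and $\one_S$ is the indicator vector of $S$. We write $\|u\|_0=\#\supp u$ and $\Sigma_q=\{u:\|u\|_0\le q\}$. The vector $u^k$ retains $k$ components of $u$ of largest modulus. Symmetric matrices are ordered by $\preceq$.

The known set $T$ has size $s\ge0$ and need not be contained in $\supp x$. We fix $k\ge1$ with $s+2k\le n$. Following \cite{Jacques}, compressibility is measured on the residual $r=x-x_T$ by
$$e_0=e_0(r;k)=k^{-1/2}\|r-r^k\|_1 .$$
Throughout, $\chi=\sqrt2-1$, so that $\chi^2=1-2\chi$.

\section{Sensing Model}

We observe $y\in\Rbb^m$ with $\|y-\Phi x\|_2\le\epsilon$, where $\Phi\in\Rbb^{m\times n}$. Consider the inequalities
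\begin{equation}\label{eq:rip}
(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2 .
\end{equation}
The RIP radius $\delta_q$ is the least $\delta$ for which \eqref{eq:rip} holds on $\Sigma_q$. The \emph{embedding radius} $\delta_T$ is the least $\delta$ for which it holds whenever $\|u_{T^c}\|_0\le2k$. In the language of \cite{DBWB}, $\Phi$ is then a $\delta_T$-stable embedding of $(\Sigma_{2k},\Sigma_T)$, where $\Sigma_T$ is the space of vectors supported in $T$. Clearly
$$\delta_{2k}\le\delta_T\le\delta_{s+2k}.$$

\section{Reconstruction Outside the Known Support}

The decoder is the \emph{innovative} Basis Pursuit DeNoise program of \cite{Jacques},
\begin{equation}
x^*\in\argmin_u\ \|u_{T^c}\|_1\quad\text{s.t.}\quad\|y-\Phi u\|_2\le\epsilon. \tag{\iBPDN}
\end{equation}
We need two standard facts about the error $h=x^*-x$. If $S$ indexes the $k$ largest components of $h$ in $T^c$ and $R=T^c\setminus S$, then
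\begin{equation}\label{eq:cone}
\|\Phi h\|_2\le2\epsilon,\qquad \|h_R\|_1\le\|h_S\|_1+2\sqrt k\,e_0 .
\end{equation}
The first holds because $x$ and $x^*$ are both feasible. For the second, let $T_0\subset T^c$ index the $k$ largest components of $r$. The inequality $\|(x+h)_{T^c}\|_1\le\|x_{T^c}\|_1$ gives $\|h_{T^c\setminus T_0}\|_1\le\|h_{T_0}\|_1+2\|r-r^k\|_1$. Replacing $T_0$ by $S$ can only lower the left side and raise the right side.

We say that \emph{exact recovery} holds if, for $\epsilon=0$, every $x$ with $\|x_{T^c}\|_0\le k$ is the unique solution of \iBPDN. It fails as soon as there are $h\ne0$ and $S\subset T^c$ such that
\begin{equation}\label{eq:fail}
\Phi h=0,\qquad \#S=k,\qquad \|h_S\|_1\ge\|h_{T^c\setminus S}\|_1 .
\end{equation}
Indeed, for $x=h_S$ the point $x-h$ is then feasible and costs no more than $x$.

\section{Instance Optimality under a Stable Embedding}

Our first result replaces \eqref{eq:jacques} by a weaker condition on a smaller radius.

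\begin{theorem}\label{thm:ellipse}
Let $0\le a\le b<1$, and assume that $\delta_{2k}\le a$ and $\delta_T\le b$. If
\begin{equation}\label{eq:ellipse}
b^2+\chi^2(1+a)^2<1,
\end{equation}
then
$$\rho=\rho(a,b):=\frac{(1+a)^2-(1-b^2)}{2(1+a)\sqrt{1-b^2}}<1,$$
and every solution of \iBPDN\ satisfies $\|x-x^*\|_2\le C\epsilon+D\,e_0(r;k)$, with
$$C=\frac2{\sqrt{1-b}}+\frac{\sqrt{1+a}}{(1-b)(1-\rho)},\qquad D=\frac1{1-\rho}\sqrt{\frac{1+b}{1-b}} .$$
For $\epsilon=0$ we also have
\begin{equation}\label{eq:l1}
\|(x-x^*)_{T^c}\|_1\le2\,\frac{1+\rho}{1-\rho}\,\|r-r^k\|_1 .
\end{equation}
\end{theorem}

The proof uses two lemmas. As in \cite{CZ}, we write the tail of the error as an average of sparse vectors. We generate these vectors by the pivotal sampling method of Deville and Till\'e \cite{DT}, because its steps are $2$-sparse.

\begin{lemma}\label{lem:round}
Let $v\in\Rbb^n$ and $\theta>0$, and let $q$ be an integer with $\sum_j\min(1,|v_j|/\theta)\le q$. There is a random vector $V\in\Sigma_q$, taking finitely many values, such that
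$$\supp V\subset\supp v,\qquad \E V=v,\qquad \E V_j^2=|v_j|\max(|v_j|,\theta).$$
Moreover, if $\alpha\|u\|_2^2\le\|\Phi u\|_2^2\le\beta\|u\|_2^2$ on $\Sigma_2$, then
\begin{equation}\label{eq:var}
\alpha\,\E\|V-v\|_2^2\le\E\|\Phi(V-v)\|_2^2\le\beta\,\E\|V-v\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Start from $v$, and call a component fractional if its modulus lies in $(0,\theta)$. As long as two components are fractional, transfer modulus from one to the other, keeping the signs, until one of them reaches $0$ or $\theta$. Choose the direction of the transfer at random so that the step has mean zero. Each step preserves $\sum_j\min(1,|v_j|/\theta)$ and reduces the number of fractional components. If a single one remains, round its modulus to $0$ or $\theta$, again with mean zero.

The result $V$ has at most $\lceil\sum_j\min(1,|v_j|/\theta)\rceil\le q$ nonzero components. A component that was initially fractional ends in $\{0,\theta\sign v_j\}$, and the others never move. This gives the moments. Finally, $V-v$ is a sum of $2$-sparse martingale increments $d_i$. Hence $\E\|V-v\|_2^2=\sum_i\E\|d_i\|_2^2$ and $\E\|\Phi(V-v)\|_2^2=\sum_i\E\|\Phi d_i\|_2^2$, which gives \eqref{eq:var}.
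\end{proof}

The second lemma combines the two radii in one $3\times3$ Gram matrix. Its inverse is estimated by the arguments that underlie the Kantorovich and Wielandt inequalities (see, e.g., \cite{MO}).

\begin{lemma}\label{lem:core}
Let $(J,S,R)$ be a partition of $\{1,\dots,n\}$ with $\#S\le k$, and let $0<A\le\alpha\le\beta\le B$. Assume that, for $u\neq0$, the ratio $\|\Phi u\|_2^2/\|u\|_2^2$ lies in $[\alpha,\beta]$ if $\|u\|_0\le2k$, and in $[A,B]$ if $\|u_{J^c}\|_0\le2k$. Put
$$\gamma=\frac{AB}{A+B-\alpha},\qquad\rho=\frac{\beta-\gamma}{2\sqrt{\beta\gamma}} .$$
If $\|h_R\|_1\le\sqrt k\,\omega$ and $\|h_R\|_\infty\le\omega/\sqrt k$, then
\begin{align}
\|h_S\|_2&\le\rho\,\omega+\gamma^{-1/2}\|\Phi h\|_2,\label{eq:head}\\
\|h\|_2&\le\tfrac12\sqrt{B/A}\;\omega+A^{-1/2}\|\Phi h\|_2 .\label{eq:whole}
\end{align}
\end{lemma}

\begin{proof}
Write $\eta=\|\Phi h\|_2$. Let $V$ be given by Lemma~\ref{lem:round} for $v=h_R$, $\theta=\omega/\sqrt k$ and $q=k$, with $V=0$ if $\omega=0$. Set
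$$\xi=\big(\|h_J\|_2,\ \|h_S\|_2,\ (\E\|V\|_2^2)^{1/2}\big)^\top,\qquad\text{so that }\xi_3\le\omega .$$
Let $f_1=h_J/\xi_1$, $f_2=h_S/\xi_2$, $f_3=V/\xi_3$ and $M_{ij}=\E\scp{\Phi f_i}{\Phi f_j}$. If some $\xi_i$ vanishes, take $f_i=0$ and reset $M_{ii}=\beta$. The $f_i$ have disjoint supports, and $f_2,f_3$ are $k$-sparse. Denoting by a prime the block with indices $\{2,3\}$, we therefore have
$$A\Id\preceq M\preceq B\Id,\qquad \alpha\Id\preceq M'\preceq\beta\Id .$$

Let $N=M^{-1}$. On $[A,B]$, the function $\lambda\mapsto1/\lambda$ lies above its tangent at $\beta$ and below its chord. Thus
\begin{equation}\label{eq:chord}
\frac{2\beta\Id-M}{\beta^2}\preceq N\preceq\frac{(A+B)\Id-M}{AB},
\end{equation}
and taking blocks gives $\beta^{-1}\Id\preceq N'\preceq\gamma^{-1}\Id$. In particular, the last diagonal entry of $(N'-\beta^{-1}\Id)(\gamma^{-1}\Id-N')$ is nonnegative. With $t=1/N_{33}$, this reads
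\begin{equation}\label{eq:wiel}
(tN_{23})^2\le\frac{(\beta+\gamma)t-t^2}{\beta\gamma}-1\le\frac{(\beta+\gamma)^2}{4\beta\gamma}-1=\rho^2 .
\end{equation}

Split $\xi=p+d$, where $p=\xi_3tN(0,0,1)^\top$. Then $d_3=0$, hence $d^\top Mp=0$. Since $\E(h_J+h_S+V)=h$ and $f_1,f_2$ are deterministic,
$$d^\top Md=d^\top M\xi=\scp{\Phi(d_1f_1+d_2f_2)}{\Phi h}\le(d^\top Md)^{1/2}\eta .$$
So $d^\top Md\le\eta^2$, and Cauchy--Schwarz gives $|d_2|\le\sqrt{N_{22}}\,\eta\le\gamma^{-1/2}\eta$. By \eqref{eq:wiel}, $|p_2|\le\rho\omega$. This proves \eqref{eq:head}.

Next, \eqref{eq:var} gives
$$\xi^\top M\xi=\eta^2+\E\|\Phi(V-h_R)\|_2^2\le\eta^2+B\big(\|\xi\|_2^2-\|h\|_2^2\big).$$
In other words, $\|h\|_2^2\le\xi^\top P\xi+\eta^2/B$ with $P=\Id-M/B\succeq0$. By the triangle inequality,
$$\|h\|_2\le(p^\top Pp)^{1/2}+(d^\top Pd+\eta^2/B)^{1/2}.$$
The second term is at most $\eta/\sqrt A$, because $P\preceq(A^{-1}-B^{-1})M$. For the first, \eqref{eq:chord} implies $N^2\preceq((A+B)N-\Id)/(AB)$, so
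$$p^\top Pp=\xi_3^2\Big(t^2(N^2)_{33}-\frac tB\Big)\le\xi_3^2\,\frac{t(B-t)}{AB}\le\frac{B}{4A}\,\omega^2 .$$
This proves \eqref{eq:whole}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ellipse}]
Apply Lemma~\ref{lem:core} with $J=T$, the sets $S,R$ of \eqref{eq:cone}, $[\alpha,\beta]=[1-a,1+a]$ and $[A,B]=[1-b,1+b]$. Then $\gamma=(1-b^2)/(1+a)$ and $\rho=\rho(a,b)$. The inequality $\rho<1$ is equivalent to $\gamma/\beta>\chi^2$, which is \eqref{eq:ellipse}.

By \eqref{eq:cone} and the choice of $S$, we may take $\omega=k^{-1/2}\|h_S\|_1+2e_0$. Since $\omega\le\|h_S\|_2+2e_0$, inequality \eqref{eq:head} yields
$$(1-\rho)\,\omega\le2e_0+2\gamma^{-1/2}\epsilon .$$
Inserting this in \eqref{eq:whole} gives the stated $C$ and $D$. Finally, $\|h_{T^c}\|_1\le2\sqrt k\,(\omega-e_0)$ by \eqref{eq:cone}, which gives \eqref{eq:l1} when $\epsilon=0$.
\end{proof}

\section{Instance Optimality under the Full RIP}

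Condition \eqref{eq:ellipse} never allows $b$ to exceed $\sqrt{1-\chi^2}\approx0.910$. We pass this value by using supports that do not contain $T$. For $0<a<1/\sqrt2$, define
$$L=\frac{\sqrt{1-a^2}}a>1,\qquad F(a)=\max_{0\le t\le1/2}\ \frac{(1+a)\,t(1-t)+a/4}{1+(L-\frac12)\,t}.$$

\begin{theorem}\label{thm:rip}
Let $0<a<1/\sqrt2$ and $a\le b<1-F(a)$, and assume that $\delta_{2k}\le a$ and $\delta_{s+2k}\le b$. Choose $\tau\in[1/L,1)$ such that
\begin{equation}\label{eq:tau}
(1+a)\,t(1-t)+\tfrac a4\le(1-b)\big(\tau^2+(\tau L-\tfrac12)\,t\big)\qquad\text{for }0\le t\le\tfrac12,
\end{equation}
as is possible by continuity, and put $K=\sqrt{1+L/(2\tau)}$. Then every solution of \iBPDN\ satisfies $\|x-x^*\|_2\le C'\epsilon+D'e_0(r;k)$, with
$$D'=\frac1{1-\tau}\sqrt{\frac{1+b}{1-b}},\qquad C'=\frac{2+KD'}{\sqrt{1-b}} .$$
Moreover $F(a)<a$, and $F(a)\le a-\sqrt3\,a^{3/2}+4a^2$ for all sufficiently small $a$.
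\end{theorem}

\begin{proof}
This time we sort all the components of $h=x^*-x$, regardless of $T$. Let $S$ index the $k$ largest in modulus, $J$ the next $s$, and $R$ the others. Compared with the sets in \eqref{eq:cone}, $\|h_S\|_1$ can only have grown and $\|h_R\|_1$ can only have decreased, so \eqref{eq:cone} still holds. Put
$$H=\|h_S\|_2,\qquad \omega=H+2e_0,\qquad \eta=\|\Phi h\|_2,\qquad z=1-b .$$
Then $H\le\omega$ and $\|h_R\|_1\le\sqrt k\,\omega$. From these two facts we shall deduce that
\begin{equation}\label{eq:claim}
H\le\tau\omega+K\eta/\sqrt z .
\end{equation}
This gives $(1-\tau)\omega\le2e_0+2K\epsilon/\sqrt z$, and the error bound then follows from \eqref{eq:whole} for the partition $(J,S,R)$.

Inequality \eqref{eq:claim} is trivial if $\omega=0$, so by homogeneity we assume $\omega=1$. We distinguish two cases according to the size of $\ell=\|h_J\|_1/\sqrt k$.

\medskip\noindent\emph{Case 1: $\ell\le\tau L-1$.}
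Apply Lemma~\ref{lem:core} to the partition $(\emptyset,S,J\cup R)$, with $A=\alpha=1-a$ and $B=\beta=1+a$. Here $\gamma=1-a$ and $\rho=1/L$, and the tail conditions hold with $1+\ell$ in place of $\omega$. Hence $H\le(1+\ell)/L+\eta/\sqrt{1-a}$, which implies \eqref{eq:claim}.

\medskip\noindent\emph{Case 2: $\ell>\tau L-1$.}
If $\|h\|_0\le s+2k$, then $H\le\eta/\sqrt z$ and we are done. Otherwise we approximate $h$ by a random $(s+2k)$-sparse vector. For $\theta>0$, let
$$\pi_j=\min\Big(1,\frac{|h_j|}\theta\Big)\quad(j\in J),\qquad \pi_j=\min\Big(1,\frac{|h_j|}{2\theta}\Big)\quad(j\in R).$$
The sum of the $\pi_j$ is continuous in $\theta$, exceeds $s+k$ for small $\theta$, and tends to $0$ as $\theta\to\infty$. Fix $\theta$ so that it equals $s+k$. With $p=\sum_{j\in R}\pi_j$, this means
\begin{equation}\label{eq:count}
\sum_{j\in J}(1-\pi_j)=p-k\ge0 .
\end{equation}
Define $g_j=\theta\pi_j\sign h_j$ for $j\in R$ and $g_j=0$ elsewhere. Put $t=\theta\sqrt k$ and $w=\|g\|_1/\sqrt k=\theta p/\sqrt k$. Since $p\ge k$ and $|g_j|\le|h_j|/2$, we have $t\le w\le1/2$.

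The vector $v=h_{J\cup R}-g$ satisfies $\min(1,|v_j|/\theta)=\pi_j$ on $J\cup R$. Let $V$ be given by Lemma~\ref{lem:round} for $v$, $\theta$ and $q=s+k$. Then $U=h_S+V$ lies in $\Sigma_{s+2k}$, and
\begin{equation}\label{eq:Ubig}
\E\|U\|_2^2\ge H^2+\theta\|h_J\|_1+\theta^2p=H^2+t(\ell+w).
\end{equation}

We now bound the image of $U-h=(V-v)-g$. By \eqref{eq:count},
$$\E\|V-v\|_2^2+\|g\|_2^2=\theta^2\sum_{j\in J\cup R}\pi_j(1-\pi_j)+\theta^2\sum_{j\in R}\pi_j^2\le\theta^2(2p-k)=2tw-t^2 .$$
Let $G\in\Sigma_{2k}$ be given by Lemma~\ref{lem:round} for the vector $g$ at the level $\|g\|_1/(2k)$. Then $\E\|G-g\|_2^2\le w^2/2$, and the RIP together with \eqref{eq:var} gives
$$\|\Phi g\|_2^2=\E\|\Phi G\|_2^2-\E\|\Phi(G-g)\|_2^2\le(1+a)\|g\|_2^2+2a\,\E\|G-g\|_2^2\le(1+a)\|g\|_2^2+aw^2 .$$
As $V-v$ has mean zero, another use of \eqref{eq:var} shows that
\begin{equation}\label{eq:Uclose}
\E\|\Phi(U-h)\|_2^2\le X:=(1+a)(2tw-t^2)+aw^2 .
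\end{equation}

Put $Y=t(\tau L-1+w)$, so that $0\le Y\le t(\ell+w)$ and $Y\le\tau L/2$. For fixed $t$, the expression $X-zY$ is nondecreasing in $w\ge0$. At $w=1/2$ it is at most $z\tau^2$, by \eqref{eq:tau}. Thus $X\le z(\tau^2+Y)$. The lower RIP bound for $U$, with \eqref{eq:Ubig} and \eqref{eq:Uclose}, now gives
$$\sqrt{z(H^2+Y)}\le\big(\E\|\Phi U\|_2^2\big)^{1/2}\le\eta+\sqrt{z(\tau^2+Y)} .$$
Squaring and using $\tau^2+Y\le K^2\tau^2$, we obtain $H^2\le\tau^2+2K\tau\eta/\sqrt z+\eta^2/z$. Since $K\ge1$, this implies \eqref{eq:claim}.

\medskip\noindent\emph{Estimates on $F$.}
A number $z$ satisfies $z\ge F(a)$ exactly when
\begin{equation}\label{eq:quad}
(1+a)t^2-\big(1+a-z(L-\tfrac12)\big)\,t+z-\tfrac a4\ge0\qquad\text{for }0\le t\le\tfrac12 .
\end{equation}
Take $z=a$. Since $1-\sqrt{1-a^2}\le a/2$, the left side is at least $t^2-2at+3a/4\ge3a/4-a^2>0$. Hence $F(a)<a$. Now take $z=a-\sqrt3\,a^{3/2}+4a^2$. The discriminant in \eqref{eq:quad} is
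$$\big(3a-5\sqrt3\,a^{3/2}\big)-\big(3a-4\sqrt3\,a^{3/2}\big)+O(a^2),$$
which is negative for small $a$.
\end{proof}

\section{Sharpness of the Conditions}

For $0<a<1/\sqrt2$, let $\bemb(a)$ be the supremum of those $b\in[a,1)$ for which $\delta_{2k}\le a$ and $\delta_T\le b$ imply exact recovery, whatever $m$, $n$, $k$, $T$ and $\Phi$. Define $\brip(a)$ in the same way with $\delta_{s+2k}$ in place of $\delta_T$.

\begin{theorem}\label{thm:sharp}
Let $0<a<1/\sqrt2$.
\begin{enumerate}
\item[(i)] We have $\bemb(a)=\sqrt{1-\chi^2(1+a)^2}$. For every $b\ge a$ satisfying \eqref{eq:ellipse}, the constant in \eqref{eq:l1} is the smallest possible one that depends only on $a$ and $b$.
\item[(ii)] We have
$$\max\{\bemb(a),\,1-F(a)\}\le\brip(a)\le1-\chi a .$$
The two bounds differ by at most $1/20$, and by $O((1/\sqrt2-a)^2)$ as $a\to1/\sqrt2$.
\item[(iii)] As $a\to0$, we have $\brip(a)=1-a+\sqrt3\,a^{3/2}+o(a^{3/2})$.
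\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds on the thresholds follow from Theorems~\ref{thm:ellipse} and~\ref{thm:rip}. In each example below, the indices are partitioned into $T$, $S$ and $R$, with $\#S=k$. We specify a positive semidefinite form $Q(u)=\|\Phi u\|_2^2$, and take for $\Phi$ the square root of its matrix.

\medskip\noindent\emph{Proof of (i).}
Let $a\le b<1$, $\lambda=\sqrt{1-b^2}/(1+a)$ and $c=1-\lambda^2$, so that $\rho(a,b)=c/(2\lambda)$. Take $s\ge1$, $\#R=N=\lceil2k/c\rceil$ and $g=\one_S+\lambda\one_R$. Define
$$\varphi=\frac{\scp{\one_T}u}{\sqrt s},\qquad\psi=\frac{\scp gu}{\sqrt c\,\|g\|_2},\qquad Q(u)=(1+a)\|u\|_2^2-2a\psi^2-2\sqrt{b^2-a^2}\,\varphi\psi .$$
On the plane with orthonormal basis $\one_T/\sqrt s$, $g/\|g\|_2$, the matrix of $Q$ is
$$\begin{pmatrix}1+a&-\sqrt{(b^2-a^2)/c}\\-\sqrt{(b^2-a^2)/c}&1+a-2a/c\end{pmatrix}.$$
Its determinant vanishes, because $(1+a)^2c=2a+a^2+b^2$. On the orthogonal complement, $Q(u)=(1+a)\|u\|_2^2$. So $Q\ge0$, and its kernel is spanned by a vector $h$ with $h_{T^c}=g$. As $k\to\infty$,
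$$\rho_k:=\|h_S\|_1/\|h_R\|_1=k/(\lambda N)\longrightarrow\rho(a,b).$$

The $2k$ largest components of $g$ have energy $k(1+\lambda^2)\le c\|g\|_2^2$. If $\|u_{T^c}\|_0\le2k$, we thus have $|\psi|\le\|u_{T^c}\|_2$, and so $\varphi^2+\psi^2\le\|u\|_2^2$. Now
$$Q(u)-\|u\|_2^2=a\big(\|u\|_2^2-\varphi^2-\psi^2\big)+\big[a(\varphi^2-\psi^2)-2\sqrt{b^2-a^2}\,\varphi\psi\big],$$
and the form in square brackets has eigenvalues $\pm b$. Hence $\delta_T\le b$. For $u\in\Sigma_{2k}$ we also have $|\varphi|\le\sqrt{2k/s}\,\|u_T\|_2$, and the definition of $Q$ gives $\delta_{2k}\le a+\sqrt{2k/s}$. To obtain $\delta_{2k}\le a$, we run the construction with some $a'<a$ arbitrarily close to $a$, and take $s$ large in terms of $k$.

If $b^2+\chi^2(1+a)^2>1$, then $\rho(a',b)>1$ for $a'$ close to $a$, and \eqref{eq:fail} holds for large $k$. This determines $\bemb$.

If instead \eqref{eq:ellipse} holds, choose $R_1\subset R$ of size $N_1=\lceil N(1-\rho_k)/2\rceil$ and let $x=-h_{S\cup R_1}$. For $\epsilon=0$, the feasible points are the vectors $x+th$, with cost $|1-t|(k+\lambda N_1)+|t|\lambda(N-N_1)$. By the choice of $N_1$, this is minimal at $t=1$. For the solution $x^*=x+h$, we get
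$$\frac{\|(x-x^*)_{T^c}\|_1}{\|r-r^k\|_1}=\frac{k+\lambda N}{\lambda N_1},$$
which tends to $2(1+\rho)/(1-\rho)$ as $k\to\infty$ and then $a'\to a$.

\medskip\noindent\emph{Proof of (ii).}
We use a scaled projector, as in \cite{DG,CZ}. Let $\#R=N=\lfloor k/\chi\rfloor$ and
$$h=\one_S+\chi\one_{T\cup R},\qquad Q(u)=(1+a)\Big(\|u\|_2^2-\frac{\scp hu^2}{\|h\|_2^2}\Big),$$
so that \eqref{eq:fail} holds. Let $s\ge0$ be the least integer with $2a\|h\|_2^2\ge(1+a)(1+\chi^2)k$. Then $\delta_{2k}\le a$. Since $a<1/\sqrt2$, we have $2a(1+\chi)<(1+a)(1+\chi^2)$, so $s>0$ and $\|h\|_2^2/k\to(1+a)(1+\chi^2)/(2a)$ as $k\to\infty$. On $\Sigma_{s+2k}$, the ratio $Q(u)/\|u\|_2^2$ is at most $1+a$ and at least
$$(1+a)\frac{(N-k)\chi^2}{\|h\|_2^2}\longrightarrow2a\,\frac{\chi-\chi^2}{1+\chi^2}=\chi a .$$
As $a<1-\chi a$, this proves $\brip(a)\le1-\chi a$.

The function $1-\chi a-\sqrt{1-\chi^2(1+a)^2}$ is smooth and convex, and it vanishes together with its derivative at $1/\sqrt2$. It is less than $0.0495$ at $a=0.2$, hence on $[0.2,1/\sqrt2]$. For $a\le0.2$, we check that $z=\chi a+1/20$ satisfies \eqref{eq:quad}. By the arithmetic--geometric mean inequality, it is enough that
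$$\frac{z(L-\frac12)}{1+a}+2\sqrt{\frac{z-a/4}{1+a}}\ge1 .$$
The first term decreases with $a$ and the second increases. On $(0,0.1]$, $[0.1,0.18]$ and $[0.18,0.2]$, the sum is therefore at least $0.785+0.447$, $0.524+0.491$ and $0.486+0.519$ respectively. All three exceed $1$.

\medskip\noindent\emph{Proof of (iii).}
Fix any $k\ge1$ and $\nu\in(0,1)$, and put $\kappa=\sqrt{1-\nu/4}$. Below, $a\to0$ and the implied constants depend only on $\nu$. Let
$$N=\Big\lfloor\frac1{\kappa\sqrt a}\Big\rfloor,\qquad q=\frac1N,\qquad \sigma=\Big\lfloor\frac1{a(q+\nu a/2)}\Big\rfloor,\qquad p=\frac1{a\sigma}.$$
Then $q=\kappa\sqrt a+O(a)$ and $p-q=\nu a/2+O(a^2)$. Take $s=\sigma k$, $\#R=Nk$ and $h=\one_S+p\one_T+q\one_R$, so that $\|h_S\|_1=\|h_R\|_1=k$ and $\|h_T\|_1=k/a$. Put
$$\lambda_S=1,\quad\lambda_R=1-\nu a,\quad\mu=\lambda_Rq+\nu a,\quad\lambda_T=1+\zeta,\quad\text{where }\ \zeta=\frac{ap-(1+\mu)a^2}{1-ap}.$$
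Note that $0<\zeta=O(a^{3/2})$. For $X\in\{S,T,R\}$, let $c_X=\scp{\one_X}u/\|h_X\|_1$, and define
$$Q(u)=\sum_X\lambda_X\|u_X-c_Xh_X\|_2^2+k(c_S-c_T)^2+k\mu(c_R-c_T)^2 .$$
Then $Q\ge0$ and $Q(h)=0$, so \eqref{eq:fail} holds. Expanding in terms of $m_X=\scp{\one_X}u/\sqrt k$ gives
\begin{equation}\label{eq:expand}
Q(u)-\|u\|_2^2=\big[\zeta(\|u_T\|_2^2-m_T^2)-2a\,m_Sm_T\big]+\nu a\big(m_R^2-\|u_R\|_2^2\big)-2a\mu\,m_Rm_T .
\end{equation}

\emph{The radius of order $2k$.} Fix a support with $i_Xk$ elements in $X$, where $i_S+i_T+i_R\le2$. Then $m_X^2\le i_X\|u_X\|_2^2$. On the span of the normalized indicators of its parts in $S$ and in $T$, the square bracket in \eqref{eq:expand} has the matrix
$$\begin{pmatrix}0&-a\sqrt{i_Si_T}\\-a\sqrt{i_Si_T}&\zeta(1-i_T)\end{pmatrix},$$
where the row and column of an empty part are omitted. Its other eigenvalues are $0$ or $\zeta$. As $i_Si_T\le1-(1-i_T)^2$, Cauchy--Schwarz bounds the norm of the bracket by $\sqrt{a^2+\zeta^2}=a+O(a^2)$. The two remaining terms of \eqref{eq:expand} have total modulus at most
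$$\nu a\|u_R\|_2^2+2a\mu\|u_R\|_2\|u_T\|_2\le a\|u_R\|_2^2+\frac{a\mu^2}{1-\nu}\|u_T\|_2^2 .$$
Since the bracket involves only $u_{S\cup T}$ and $\mu^2=O(a)$, we get $\delta_{2k}\le a+O(a^2)$.

\emph{The upper bound at order $s+2k$.} For every $u$,
$$\|u\|_2^2=\sum_X\|u_X-c_Xh_X\|_2^2+k\big(c_S^2+\tfrac pa\,c_T^2+q\,c_R^2\big).$$
By Cauchy--Schwarz,
$$(c_S-c_T)^2\le\big(1+\tfrac{2a}p\big)\big(c_S^2+\tfrac p{2a}c_T^2\big),\qquad \mu(c_R-c_T)^2\le\mu\big(\tfrac1q+\tfrac{2a}p\big)\big(qc_R^2+\tfrac p{2a}c_T^2\big).$$
Hence $Q(u)\le(1+O(\sqrt a))\|u\|_2^2$.

\emph{The lower bound at order $s+2k$.} Let $u\in\Sigma_{s+2k}$ and write $u=c_Th+d$, so that $\scp{\one_T}d=0$. By \eqref{eq:expand},
$$Q(u)=Q(d)\ge(1-a)\Delta,\qquad\text{where }\ \Delta=\|d\|_2^2+\nu a\scp{\one_R}d^2/k .$$
If $c_T=0$, then $Q(u)\ge(1-a)\|u\|_2^2$. Otherwise we scale $u$ so that $c_T=1$. The vector $u$ has at least $(N-1)k$ zero components, and $d_j=-h_j$ at each of them. Suppose that $fNk$ of them lie in $R$, and let $kY$ be the sum of $d$ over the rest of $R$. Minimizing first over $Y$ and then over $f$, we find
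\begin{align*}
\Delta/k&\ge(N-1-fN)p^2+fNq^2+Y^2/N+\nu a(Y-f)^2\\
&\ge(N-1)p^2-fN(p^2-q^2)+\frac{\nu af^2}{1+\nu aN}\\
&\ge(N-1)p^2-\frac{1+\nu aN}{4\nu a}\,N^2(p^2-q^2)^2\ =\ p-p^2+\frac{\nu a}4+O(a^{3/2}).
\end{align*}
The last step uses $Np^2=p+\nu a/2+O(a^{3/2})$ and $N(p^2-q^2)=\nu a+O(a^{3/2})$. Furthermore, $\|h\|_2^2=k(p/a+1+q)$ and $\scp hd=\scp{h_{S\cup R}}d\le\sqrt{2k\Delta}$. Therefore
$$\frac{\|u\|_2^2}\Delta\le\frac{\|h\|_2^2}\Delta+2\sqrt{\frac{2k}\Delta}+1\le\frac1a\Big(1+p+\frac{\kappa^2a}p+O(a^{3/4})\Big)=\frac{1+2\kappa\sqrt a+O(a^{3/4})}a .$$

Altogether, $\delta_{s+2k}\le1-a+\sqrt{4-\nu}\,a^{3/2}+O(a^{7/4})$. Running the construction with $a-c_\nu a^2$ in place of $a$, for a large enough constant $c_\nu$, gives $\delta_{2k}\le a$ and leaves this expansion unchanged. Hence
$$\limsup_{a\to0}\ a^{-3/2}\big(\brip(a)-1+a\big)\le\sqrt{4-\nu},$$
and we let $\nu\to1$.
\end{proof}

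\section{Observations}

First, since $F(a)<a$, Theorem~\ref{thm:rip} contains the simple sufficient condition
$$\delta_{2k}+\delta_{s+2k}<1 .$$
By Theorem~\ref{thm:sharp}(iii), the coefficient of $\delta_{2k}$ cannot be lowered. By Theorem~\ref{thm:sharp}(i), $\delta_{s+2k}$ cannot be replaced by $\delta_T$. The supports that do not contain $T$ therefore carry useful information about \iBPDN.

Second, the error constants improve as well. For the values $\delta_{2k}=0.02$ and $\delta_{s+2k}=0.2$ considered in \cite{Jacques}, Theorem~\ref{thm:ellipse} gives $C<3.56$ and $D<1.28$, against $7.32$ and $3.35$ there.

Third, for $a=b$ condition \eqref{eq:ellipse} reduces to the condition $a<1/\sqrt2$ of \cite{CZ}, and $\rho=a/\sqrt{1-a^2}$. This factor appears in \cite{AS}. For $J=\emptyset$ and equal radii, a head--tail inequality like \eqref{eq:head} with the same factor is given in \cite{Zhang}.

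Finally, Lemma~\ref{lem:core} also gives an exact criterion in terms of ordinary restricted eigenvalues. Let $A$ and $B$ be the extreme values of $\|\Phi u\|_2^2/\|u\|_2^2$ on $\Sigma_{s+2k}$, and let $\alpha$ be its minimum on $\Sigma_{2k}$. With $\beta=B$, the proof of Theorem~\ref{thm:ellipse} shows that \iBPDN\ is stable when
$$B-\alpha<2(1+\sqrt2)\,A .$$
The matrices in the proof of Theorem~\ref{thm:sharp}(ii) have $B-\alpha\le2a$ and $A\to\chi a$, so the constant $2(1+\sqrt2)$ is optimal.

\section{Connection to Weighted Minimization and to Cancel-then-Recover}
\label{sec:related}

The program \iBPDN\ is weighted $\ell_1$ minimization \cite{FMSY} with weight zero on $T$. Chen and Li \cite{CL} brought the method of \cite{CZ} to that setting. For an accurate $T$, zero weight and order $s+2k$, their Theorem~3.1 requires $\delta_{s+2k}<1/\sqrt2$. Extensions to $\ell_p$ penalties, also with a single radius, are given in \cite{GCN,GCN2}. These papers also contain conditions at other orders, which are not directly comparable with ours.

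The cancel-then-recover strategy of \cite{DBWB} applies $\ell_1$ minimization to $\widetilde\Phi=P\Phi$, where $P$ is the orthogonal projector onto $(\Phi\Sigma_T)^\perp$. For $\epsilon=0$, it has the same solutions on $T^c$ as \iBPDN. Jacques \cite[Section~7]{Jacques} noted that this strategy needs only a stable embedding, and raised the difference from his RIP hypothesis as an open question. Bandeira, Scheinberg and Vicente \cite[Theorem~4.2]{BSV} proved that, on $2k$-sparse vectors supported in $T^c$, the matrix $\widetilde\Phi$ satisfies \eqref{eq:rip} with radius $\delta_T$ (see also \cite{CW}). With \cite{CZ}, this gives exact recovery for $\delta_T<1/\sqrt2$.

A little more can be drawn from these works. The proof in \cite{BSV} places the restricted eigenvalues of $\widetilde\Phi$ in $[1-b,1+a]$. Rescaling as in \cite{FL} before applying \cite{CZ} then gives the condition
\begin{equation}\label{eq:rescaled}
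b+\chi^2(1+a)<1 .
\end{equation}
This is the best condition on our two radii that we can extract from the literature.

The gain in \eqref{eq:ellipse} has a simple interpretation. Let $I\subset T^c$ have $2k$ elements, and let $M$ be the Gram matrix of the columns of $\Phi$ indexed by $T\cup I$. The Gram matrix of the columns of $\widetilde\Phi$ indexed by $I$ is the inverse of the block $(M^{-1})_{II}$. By \eqref{eq:chord}, its eigenvalues lie in
$$\Big[(1-b)\,\frac{1+b}{1+a},\ 1+a\Big].$$
The lower endpoint exceeds $1-b$ whenever $a<b$. Combining this interval with \cite{CZ} is another way to obtain exact recovery under \eqref{eq:ellipse}. Theorem~\ref{thm:sharp}(i) shows that the ellipse is the exact boundary for cancel-then-recover as well.

The table gives the rounded thresholds on $\delta_{s+2k}$ when $\delta_{2k}\le a$. Its last column is the upper bound on $\brip(a)$ from Theorem~\ref{thm:sharp}(ii).

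\begin{center}
\begin{tabular}{c|ccc|cc|c}
$a$&\cite{Jacques}&\cite{CL}&Eq.~\eqref{eq:rescaled}&Theorem~\ref{thm:ellipse}&Theorem~\ref{thm:rip}&$1-\chi a$\\\hline
0.02&0.500&0.707&0.825&0.906&\textbf{0.984}&0.992\\
0.1&0.495&0.707&0.811&0.890&\textbf{0.930}&0.959\\
0.3&0.455&0.707&0.777&\textbf{0.843}&0.807&0.876\\
0.5&--&0.707&0.743&\textbf{0.784}&0.674&0.793
\end{tabular}
\end{center}

\section{Conclusion}

We have studied how a small radius of order $2k$ compensates for a large radius of order $s+2k$ when part of the support is known. Under a stable embedding, the optimal trade-off is the ellipse \eqref{eq:ellipse}, and the optimal $\ell_1$ error constant is that of \eqref{eq:l1}. Under the full RIP, the admissible region is strictly larger. We found its boundary up to the term $\sqrt3\,a^{3/2}$ at $a=0$, and its tangent at $a=1/\sqrt2$.

We have not determined $\brip(a)$ exactly between these endpoints, where a gap of at most $1/20$ remains. Our sharpness statements also concern conditions that are uniform in $s$ and $k$. For a prescribed ratio $s/k$, the admissible regions can be larger.

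\end{document}
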